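\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.4in]{geometry}

\newcommand{\gf}{\mathcal{GF}}
\newcommand{\ugf}{\mathcal{UGF}}
\newcommand{\ugfone}{\mathcal{UGF}_1}
\newcommand{\mA}{\mathfrak{A}}
\newcommand{\mB}{\mathfrak{B}}
\newcommand{\mU}{\mathfrak{U}}
\newcommand{\tup}[1]{\overline{#1}}

\begin{document}

\title{Uniform Guarded Fragments via a Gluing Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give short proofs of two theorems of Jaakkola about sentences over relational
vocabularies: the uniform one-dimensional guarded fragment has the Craig interpolation
property, and satisfiability for the uniform guarded fragment is in \textsc{NExpTime}
(hence \textsc{NExpTime}-complete, by a lower bound of Kiero\'nski). Both proofs rest on
one gluing lemma, and neither uses compactness, saturated models or normal forms. The same
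lemma decides two conjectures of Jaakkola: the uniform guarded fragment has the
exponential model property, but it does not have Craig interpolation.
\end{abstract}

\section{Introduction}

In the guarded fragment $\gf$ of Andr\'eka, van Benthem and N\'emeti \cite{ABN}, each
block of quantifiers ranges over the tuples that satisfy some atom. The fragment extends
modal logic and inherits its decidability \cite{Gradel}. It does not inherit the Craig
interpolation property (CIP), which asks that every entailment can be factored through a
sentence in the vocabulary common to its two sides. Hoogland and Marx \cite{HM} showed
that CIP fails for $\gf$ and holds for its two-variable fragment.

Hella and Kuusisto \cite{HK} generalized two-variable logic to relations of higher arity
by means of two syntactic restrictions, \emph{uniformity} and \emph{one-dimensionality}.
Imposing the first on $\gf$ gives the logic $\ugf$, and imposing both gives $\ugfone$.
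Jaakkola \cite{Jaakkola} proved that $\ugfone$ has CIP. He also proved that
satisfiability for $\ugf$ is in \textsc{NExpTime}, matching a lower bound of Kiero\'nski
\cite{Kieronski}. These results, like ours, concern sentences with equality over
vocabularies that consist of relation symbols of positive arity.

The two proofs in \cite{Jaakkola} use separate machinery. For interpolation, compactness
provides two equivalent models, $\omega$-saturation makes them bisimilar, and an amalgam
is defined inside their product and shown to be bisimilar to both. For complexity, the
sentence is put into a normal form, satisfiability is characterized by local certificates,
and a further construction makes the certificates small.

We derive both theorems from one lemma, proved by a short induction on formulas. It says
that pieces of a model can be glued together at any elements that satisfy the same
subformulas of the sentence at hand. For interpolation, this means that two models need
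to agree only up to a fixed finite depth. A step to a neighbouring element costs one level
of agreement, but by the pigeonhole principle there is a depth at which the lost level can
be regained by passing to other elements of the same types. This replaces both compactness
and saturation, and it lets us write the interpolant down. For complexity, we glue
exponentially many pieces into a finite model, which an algorithm can simply guess.

Thus $\ugf$ has the exponential model property, as conjectured in \cite{Jaakkola}. The
other conjecture made there, that $\ugf$ has CIP, turns out to be false, and the gluing
lemma also verifies the counterexample. We know of no earlier answer to either question.

Several of our ingredients come from earlier work. The gluing lemma is a truth lemma of
the kind familiar from mosaic arguments. Visser \cite{Visser} obtains modal interpolants
from descriptions of bounded depth, and Lutz and Wolter \cite{LW} bound the depth of
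uniform interpolants by a counting argument on types. Our descending sequence of sets of
pairs of types is a semantic counterpart of the elimination procedures in \cite{BCV,JW};
see \cite[Section~7]{BCI} for an exposition. Copying a tuple from one side only when no
common relation guards it follows \cite{HM,Jaakkola}. Our finite models use the three
cyclic layers of Gr\"adel, Kolaitis and Vardi \cite{GKV}, which Kiero\'nski
\cite{Kieronski} applied to one-dimensional $\gf$, together with the observation from
\cite{Jaakkola} that uniformity keeps chains of witnesses short.

Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:gluing} proves the
gluing lemma. Sections~\ref{sec:cip} and~\ref{sec:complexity}, which are independent of
each other, treat interpolation and complexity. Section~\ref{sec:conclusions} closes with
two questions. The only result that we use without proof is Kiero\'nski's lower bound.

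\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vocabularies consist of relation symbols of positive arity. Structures $\mA,\mB,\mU$ have
non-empty domains $A,B,U$. The set of entries of a tuple $\tup{a}$ is written
$[\tup{a}]$, and functions act on tuples entrywise. The notation $\theta(\tup{x})$ means
that $\tup{x}$ lists \emph{exactly} the free variables of $\theta$, each of them once.
Tuples of elements may have repetitions. The length of $\varphi$ is $|\varphi|$.

\subsection{Syntax of the fragments}

The formulas of $\gf$ are generated from atoms, equalities included, by $\neg$, $\land$
and the formation of \emph{existential formulas}
\[\exists \tup{y}\,(\alpha \land \theta).\]
Here the \emph{guard} $\alpha$ is an atom that contains the variables $\tup{y}$ and all
free variables of $\theta$. The block $\exists\tup{y}$ counts as a single operation, so
the only immediate subformula is $\alpha\land\theta$. For a formula $\theta(x)$ we
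abbreviate $\exists x\,(x=x\land\theta)$ as $\exists x\,\theta$.

Every formula is built by $\neg$ and $\land$ from atomic and existential formulas, which
we call its \emph{constituents}. The following restates Definitions~1--3 of
\cite{Jaakkola}.

\begin{definition}
A formula of $\gf$ is \emph{uniform} if, for each of its subformulas $\theta$, every
constituent of $\theta$ is an equality, has at most one free variable, or has the same
free variables as $\theta$. It is \emph{one-dimensional} if each of its existential
subformulas has at most one free variable.
\end{definition}

The uniform formulas over $\sigma$ form $\ugf[\sigma]$, and the one-dimensional ones among
them form $\ugfone[\sigma]$.

\subsection{Types and tables}

The \emph{$\varphi$-type} of an element $a$ of $\mA$ is the set of subformulas $\theta$
of $\varphi$ such that $\mA\models\theta(a,\dots,a)$. There are at most $2^{|\varphi|}$
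such types.

Let $\rho$ be a finite vocabulary and let $\tup{a}=(a_1,\dots,a_n)$ be a tuple of
$n\geq 2$ distinct elements. The \emph{$\rho$-table} of $\tup{a}$ is the conjunction of
the inequalities $x_i\neq x_j$, for $i<j$, and of all literals with a relation symbol from
$\rho$ that have exactly the variables $x_1,\dots,x_n$ and are true of $\tup{a}$. The
tuple and its table are \emph{$\rho$-live} if one of these literals is positive.

\subsection{Interpolation}

As in \cite{Jaakkola}, interpolation is formulated for sentences.

\begin{definition}
A logic $\mathcal{L}$ has CIP if for all sentences $\varphi\in\mathcal{L}[\sigma]$ and
$\psi\in\mathcal{L}[\tau]$ with $\varphi\models\psi$, some sentence
$\chi\in\mathcal{L}[\sigma\cap\tau]$ satisfies $\varphi\models\chi$ and
$\chi\models\psi$.
\end{definition}

\section{A gluing lemma for $\ugf$}\label{sec:gluing}

We build structures by covering a set $U$ with finite cells and copying each cell from a
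given structure $\mA$.

\begin{definition}
Let $\varphi\in\ugf[\sigma]$ be a sentence, $\mA$ a $\sigma$-structure and $U$ a
non-empty set. An \emph{atlas} for $(\mA,\varphi)$ on $U$ consists of a family of finite
subsets of $U$, called \emph{cells}, and an injection $f_X\colon X\to A$ for each cell
$X$, called its \emph{chart}. The empty set and all singletons must be cells. Moreover,
the following must hold for every subformula $\theta(\tup{x})$ of $\varphi$ and every
tuple $\tup{u}$ of matching length such that $X=[\tup{u}]$ is a cell.
\begin{description}
\item[(coherence)] For every cell $Y\supseteq X$, we have
$\mA\models\theta(f_X(\tup{u}))$ iff $\mA\models\theta(f_Y(\tup{u}))$.
\item[(witness)] If $\theta$ is $\exists\tup{y}\,\eta(\tup{x},\tup{y})$ and
$\mA\models\theta(f_X(\tup{u}))$, then there is a tuple $\tup{v}$ such that
$Y=[\tup{u},\tup{v}]$ is a cell and $\mA\models\eta(f_Y(\tup{u},\tup{v}))$.
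\end{description}
The \emph{glued structure} $\mU$ has domain $U$, and for $R\in\sigma$ we put
$\tup{u}\in R^{\mU}$ iff $X=[\tup{u}]$ is a cell and $f_X(\tup{u})\in R^{\mA}$.
\end{definition}

Coherence is automatic when $f_Y$ extends $f_X$, in particular when $X$ is empty or equal
to $Y$. For $X=\{u\}$ it says just that $f_X(u)$ and $f_Y(u)$ have the same
$\varphi$-type.

\begin{lemma}\label{lem:gluing}
If $\mU$ is glued from an atlas for $(\mA,\varphi)$, then $\mU\models\varphi$ iff
$\mA\models\varphi$.
\end{lemma}
\begin{proof}
We show by induction on subformulas $\theta(\tup{x})$ that, whenever $X=[\tup{u}]$ is a
cell,
\[\mU\models\theta(\tup{u}) \iff \mA\models\theta(f_X(\tup{u})).\]
The lemma is the case $\theta=\varphi$, $X=\emptyset$. For relational atoms the claim is
the definition of $\mU$, and for equalities it is the injectivity of $f_X$.

Let $\theta$ be a negation or a conjunction. It suffices to show that $f_X$ preserves the
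truth value of each constituent. For equalities this is again injectivity. By uniformity,
any other constituent is evaluated at a tuple whose set of entries is empty, a singleton
or $X$. This set is a cell contained in $X$, so the induction hypothesis and coherence
apply.

Let $\theta$ be $\exists\tup{y}\,\eta(\tup{x},\tup{y})$. If
$\mU\models\eta(\tup{u},\tup{v})$, then the guard forces $Y=[\tup{u},\tup{v}]$ to be a
cell (a singleton, if the guard is an equality). The induction hypothesis gives
$\mA\models\theta(f_Y(\tup{u}))$, and coherence gives $\mA\models\theta(f_X(\tup{u}))$.
The converse follows from the witness condition and the induction hypothesis.
\qed
\end{proof}

\section{Interpolation for $\ugfone$}\label{sec:cip}

Fix sentences $\varphi\in\ugfone[\sigma]$ and $\psi\in\ugfone[\tau]$. After discarding
unused symbols we may assume that $\sigma$ and $\tau$ are finite. Put
$\rho=\sigma\cap\tau$ and $N=2^{|\varphi|+|\psi|}$.

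We define sets $\Phi_0\subseteq\Phi_1\subseteq\cdots$ of formulas with the free variable
$x_1$. A \emph{$k$-colour} is a conjunction that chooses, for each member of $\Phi_k$,
either it or its negation, so every element has exactly one $k$-colour. The set $\Phi_0$
consists of $x_1=x_1$ and the atoms $R(x_1,\dots,x_1)$ with $R\in\rho$. To obtain
$\Phi_{k+1}$, add to $\Phi_k$ all formulas
\begin{equation}\label{eq:step}
\exists x_2\dots\exists x_n\,
\bigl(t(x_1,\dots,x_n)\land\gamma_2(x_2)\land\dots\land\gamma_n(x_n)\bigr),
\end{equation}
where $t$ is a $\rho$-live table and the $\gamma_i$ are $k$-colours. With a positive
literal of $t$ as the guard, these formulas belong to $\ugfone[\rho]$. Each $\Phi_k$ is
finite, because $n$ cannot exceed the largest arity in $\rho$.

\begin{lemma}\label{lem:amalgam}
If a $\sigma$-structure $\mA$ and a $\tau$-structure $\mB$ realize the same $N$-colours,
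then some $(\sigma\cup\tau)$-structure agrees with $\mA$ on $\varphi$ and with $\mB$ on
$\psi$.
\end{lemma}
\begin{proof}
Let $Z_k$ be the set of pairs $(a,b)\in A\times B$ in which $a$ and $b$ have the same
$k$-colour. The \emph{type} of a pair $(a,b)$ consists of the $\varphi$-type of $a$ and
the $\psi$-type of $b$. Let $T_k$ be the set of types of pairs in $Z_k$. Since
$T_0\supseteq\dots\supseteq T_N\neq\emptyset$ and $|T_0|\leq N$, there is a $k<N$ with
$T_k=T_{k+1}$. The set $Z=Z_{k+1}$ has the following properties.
\begin{enumerate}
\item[(a)] Every element of $A$ or $B$ occurs in a pair of $Z$, because
$Z\supseteq Z_N$.
\item[(b)] Every pair in $Z_k$ has the same type as some pair in $Z$.
\item[(c)] If $(a_1,b_1)\in Z$ and $(a_1,\dots,a_n)$ is $\rho$-live, then there is a
tuple $(b_1,\dots,b_n)$ with the same $\rho$-table such that $(a_i,b_i)\in Z_k$ for all
$i$. Indeed, $a_1$ and $b_1$ satisfy the same formulas (\ref{eq:step}). The same holds
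with $\mA$ and $\mB$ exchanged.
\end{enumerate}

\emph{Construction.}
We build a set $U$ that carries a \emph{left} atlas for $(\mA,\varphi)$ and a
\emph{right} atlas for $(\mB,\psi)$. Each $u\in U$ has a label $(a_u,b_u)\in Z$, and the
two charts of $\{u\}$ are $u\mapsto a_u$ and $u\mapsto b_u$. Start with one element for
each label in $Z$. Then, in $\omega$ rounds, treat each element $u$ once, as follows.

For every tuple $\tup{a}=(a_1,\dots,a_n)$ of $n\geq2$ distinct elements of $A$ with
$a_1=a_u$, put $u_1=u$, add fresh elements $u_2,\dots,u_n$, and make
$\{u_1,\dots,u_n\}$ a left cell with the chart $u_i\mapsto a_i$.
\begin{itemize}
\item If $\tup{a}$ is not $\rho$-live, use (a) to give each fresh $u_i$ a label with
first component $a_i$.
\item If $\tup{a}$ is $\rho$-live, take $\tup{b}$ from (c) with $b_1=b_u$, and make the
same set a right cell with the chart $u_i\mapsto b_i$. Use (b) to give each fresh $u_i$ a
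label of the same type as $(a_i,b_i)$.
\end{itemize}
Do the same, with the two sides exchanged, for the tuples of $B$ that begin with $b_u$.

\emph{Both families are atlases.}
By symmetry we consider the left one. A new cell contains only one old element, so
distinct cells share at most one element. Every left chart defined at $u$ sends it to an
element with the $\varphi$-type of $a_u$. This proves coherence.

In the witness condition, one-dimensionality means that $\tup{u}$ is a single element $u$
or is empty. Let $\tup{c}$ be a witnessing tuple in $\mA$. If $\tup{u}$ is empty, use (a)
to choose $u$ with $a_u=c_1$. In both cases the construction provides a left cell
$Y\ni u$ whose chart sends $u$ to $a_u$ and has the image $[a_u,\tup{c}]$. Take
$\tup{v}=f_Y^{-1}(\tup{c})$.

\emph{The two glued structures agree on $\rho$.}
Consider $R(\tup{u})$ with $R\in\rho$, and let $X=[\tup{u}]$. If $X=\{u\}$, then its
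images $a_u$ and $b_u$ agree on $\Phi_0$. If $X$ is a larger cell of both atlases, then
its two images have the same $\rho$-table. Otherwise $X$ is a cell of neither atlas, or a
cell of just one with an image that is not $\rho$-live, and then $R(\tup{u})$ is false in
both structures.

Hence the glued structures are reducts of one $(\sigma\cup\tau)$-structure, and
Lemma~\ref{lem:gluing} shows that it is as required.
\qed
\end{proof}

\begin{theorem}\label{thm:cip}
$\ugfone$ has CIP.
\end{theorem}
\begin{proof}
Suppose that $\varphi\models\psi$. For a set $\Gamma$ of $N$-colours, the
$\ugfone[\rho]$-sentence
\[\chi_\Gamma \;=\; \bigwedge_{\gamma\in\Gamma}\exists x\,\gamma(x)\;\land\;
\bigwedge_{\gamma\notin\Gamma}\neg\exists x\,\gamma(x)\]
says that $\Gamma$ is the set of realized $N$-colours. Let $\chi$ be the disjunction of
those $\chi_\Gamma$ that hold in some model of $\varphi$, or $\exists x\,(x\neq x)$ if
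there are none. Then $\varphi\models\chi$. If a $\tau$-structure $\mB$ satisfies $\chi$,
then it realizes the same $N$-colours as some model of $\varphi$. By
Lemma~\ref{lem:amalgam}, there is a model of $\varphi$ that agrees with $\mB$ on $\psi$.
Since $\varphi\models\psi$, we get $\mB\models\psi$.
\qed
\end{proof}

Uniformity cannot be dropped from Theorem~\ref{thm:cip}
\cite[Proposition~1]{Jaakkola}. We now show that one-dimensionality cannot be dropped
either.

\begin{proposition}\label{prop:failure}
$\ugf$ does not have CIP.
\end{proposition}
\begin{proof}
Consider the uniform sentences
\begin{align*}
\varphi &= \exists x\exists y\,\bigl(R(x,y)\land\exists z\,(S(x,y,z)\land P(z))
\land\exists z\,(S(x,y,z)\land\neg P(z))\bigr),\\
\psi &= \exists x\exists y\exists z\,\bigl(S(x,y,z)\land
\neg(P(z)\leftrightarrow(Q(x)\leftrightarrow Q(y)))\bigr).
\end{align*}
We have $\varphi\models\psi$, because the two witnesses for $z$ in $\varphi$ differ on
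$P$. Suppose that $\chi\in\ugf[\{S,P\}]$ is an interpolant. Let $\mA$ have the domain
$\{a,b,c_0,c_1\}$, with $S^{\mA}=\{(a,b,c_0),(a,b,c_1)\}$ and $P^{\mA}=\{c_0\}$. It
expands to a model of $\varphi$, so $\mA\models\chi$.

Let $U$ consist of eight elements $a_i,b_j,c_{ij}$, where $i,j\in\{0,1\}$. As cells take
the empty set, the singletons and the four sets $\{a_i,b_j,c_{ij}\}$. As charts take the
restrictions of the map $h$ given by $a_i\mapsto a$, $b_j\mapsto b$ and
$c_{ij}\mapsto c_{|i-j|}$. Coherence is then automatic. The entries of a tuple that
satisfies a guard in $\mA$ form a set $C$ which is a singleton, $\{a,b,c_0\}$ or
$\{a,b,c_1\}$. For each such $C$, every cell $X$ with $h(X)\subseteq C$ lies in a cell
$Y$ with $h(Y)=C$. This gives the witness condition, so we have an atlas for
$(\mA,\chi)$.

By Lemma~\ref{lem:gluing} the glued structure satisfies $\chi$. In it, $S$ consists of
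the triples $(a_i,b_j,c_{ij})$, and $P(c_{ij})$ holds iff $i=j$. Its expansion by
$Q=\{a_0,b_0\}$ therefore falsifies $\psi$, contradicting $\chi\models\psi$.
\qed
\end{proof}

\section{Small models and complexity of $\ugf$}\label{sec:complexity}

The upper bound will follow from a bound on the size of models. We choose one element of
each type, collect the witnesses that it needs, and glue copies of them in three cyclic
layers.

\begin{theorem}\label{thm:small}
Every satisfiable sentence $\varphi\in\ugf$ has a model with at most
$2^{O(|\varphi|^2\log|\varphi|)}$ elements.
\end{theorem}
\begin{proof}
Rewrite each subformula $\exists y_1\dots\exists y_m\,\eta$ that is a sentence and has
$m\geq2$ as $\exists y_1\,(y_1=y_1\land\exists y_2\dots\exists y_m\,\eta)$. This
preserves meaning and uniformity, and the new length $n$ is linear in the old one. We keep
the name $\varphi$ and let $\mA\models\varphi$.

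\emph{Collecting witnesses.}
For each subformula $\exists\tup{y}\,\eta(\tup{x},\tup{y})$ and each non-empty tuple
$\tup{a}$ that satisfies it in $\mA$, fix a witness $\tup{c}$ and call
$[\tup{a},\tup{c}]$ a \emph{successor} of $[\tup{a}]$. Let $D(a)$ be the least family of
sets that contains $\{a\}$ and is closed under successors. Each member of $D(a)$ contains
$a$, has at most $n$ elements, and has at most $n\cdot n^n$ successors. Since successors
are supersets, each member is reached from $\{a\}$ in fewer than $n$ steps. Hence
\[|D(a)|\leq\sum_{j<n}n^{(n+1)j}\leq n^{n^2}.\]
Choose one representative for each $\varphi$-type realized in $\mA$, and let $r(a)$ be
the representative for the type of $a$. Let $W$ be the union of all sets in all the
families $D(r(a))$, and put $U=W\times\mathbb{Z}_3$. Then
$|U|\leq 3\cdot2^n\cdot n^{n^2+1}$. By Lemma~\ref{lem:gluing}, it remains to find an
atlas for $(\mA,\varphi)$ on $U$.

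\emph{The atlas.}
The non-empty cells are the sets
\[X(u,C)=\{u\}\cup\bigl((C\setminus\{r(a)\})\times\{i+1\}\bigr),
\qquad u=(a,i)\in U,\quad C\in D(r(a)).\]
Taking $C=\{r(a)\}$ gives all singletons. The chart of $X(u,C)$ is the bijection onto $C$
given by $u\mapsto r(a)$ and $(c,i+1)\mapsto c$. A cell with at least two elements meets
exactly the layers $i$ and $i+1$. In $\mathbb{Z}_3$ this unordered pair determines $i$,
and $u$ is the only element of the cell in layer $i$. So every non-empty cell determines
its \emph{centre} $u$, and the charts are well defined.

For the same reason, cells $X\subseteq Y$ with $|X|\geq2$ have the same centre, so $f_Y$
extends $f_X$. Also, a chart can send $(a,i)$ only to $a$ or to $r(a)$, and these have the
same $\varphi$-type. This proves coherence.

For the witness condition, first let $X=[\tup{u}]=X(u,C)$, and let $\tup{c}$ be the
witness fixed for the given subformula and $f_X(\tup{u})$. Then $C\cup[\tup{c}]$ is a
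successor of $C$, so $Y=X(u,C\cup[\tup{c}])$ is a cell, and its chart extends $f_X$. Take
$\tup{v}=f_Y^{-1}(\tup{c})$. If $X$ is empty, then by our rewriting the subformula is
$\exists y\,\eta(y)$, with a single witness $c$. Take $v=(r(c),0)$. The chart of $\{v\}$
sends $v$ to $r(c)$, which satisfies $\eta$ because $c$ does.
\qed
\end{proof}

\begin{theorem}\label{thm:complexity}
Satisfiability of $\ugf$-sentences is \textsc{NExpTime}-complete.
\end{theorem}
\begin{proof}
Given $\varphi$, guess a structure over its vocabulary whose size is at most the bound
$s$ of Theorem~\ref{thm:small}, and evaluate $\varphi$ in it by exhaustive search. Both
steps take time $s^{O(|\varphi|)}=2^{|\varphi|^{O(1)}}$. For hardness we use, as
\cite{Jaakkola} does, Kiero\'nski's result that satisfiability is \textsc{NExpTime}-hard
already for $\ugfone$ \cite[proof of Theorem~3]{Kieronski}.
\qed
\end{proof}

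\section{Conclusions}\label{sec:conclusions}

Gluing along a forest gave interpolation for $\ugfone$, and gluing in three cyclic layers
gave exponential models for $\ugf$. We end with two questions that these arguments leave
unanswered.

The first concerns the size of interpolants. The interpolant of Theorem~\ref{thm:cip}
nests at most $2^{|\varphi|+|\psi|}+1$ quantifier blocks, but our construction gives no
elementary bound on its length. What is the optimal bound for $\ugfone$? The methods of
\cite{BCV} seem a natural place to start.

The second arises from Proposition~\ref{prop:failure}. For full $\gf$ one can decide
whether a given entailment has an interpolant \cite{JW}. Is the same true for $\ugf$, and
if so, with what complexity?

\begin{thebibliography}{99}

\bibitem{ABN}
Andr\'eka, H., van Benthem, J., N\'emeti, I.: Modal languages and bounded fragments of
predicate logic. Journal of Philosophical Logic \textbf{27}(3), 217--274 (1998)

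\bibitem{BCV}
Benedikt, M., ten Cate, B., Vanden Boom, M.: Effective interpolation and preservation in
guarded logics. In: Proceedings of CSL-LICS 2014 (2014)

\bibitem{BCI}
Bezhanishvili, N., ten Cate, B., Iemhoff, R.: Six proofs of interpolation for the modal
logic K. arXiv:2510.16398 (2025)

\bibitem{Gradel}
Gr\"adel, E.: On the restraining power of guards. Journal of Symbolic Logic
\textbf{64}(4), 1719--1742 (1999)

\bibitem{GKV}
Gr\"adel, E., Kolaitis, P.G., Vardi, M.Y.: On the decision problem for two-variable
first-order logic. Bulletin of Symbolic Logic \textbf{3}(1), 53--69 (1997)

\bibitem{HK}
Hella, L., Kuusisto, A.: One-dimensional fragment of first-order logic. In: Advances in
Modal Logic 10 (2014). arXiv:1404.4004

\bibitem{HM}
Hoogland, E., Marx, M.: Interpolation and definability in guarded fragments. Studia
Logica \textbf{70}(3), 373--409 (2002)

\bibitem{Jaakkola}
Jaakkola, R.: Uniform guarded fragments. arXiv:2110.03821 (2021)

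\bibitem{JW}
Jung, J.C., Wolter, F.: Living without Beth and Craig: definitions and interpolants in
the guarded and two-variable fragments. In: Proceedings of LICS 2021 (2021).
arXiv:2007.01597

\bibitem{Kieronski}
Kiero\'nski, E.: One-dimensional guarded fragments. In: Proceedings of MFCS 2019 (2019).
arXiv:1904.04572

\bibitem{LW}
Lutz, C., Wolter, F.: Foundations for uniform interpolation and forgetting in expressive
description logics. In: Proceedings of IJCAI 2011 (2011)

\bibitem{Visser}
Visser, A.: Uniform interpolation and layered bisimulation. In: G\"odel '96. Lecture
Notes in Logic, vol.~6, pp. 139--164. Springer (1996)

\end{thebibliography}

\end{document}
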